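# Extension Depth and the Cost of Removing Redundant Rules in ASP Tableaux

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rules added in Extended ASP Tableaux are redundant, and a local simplification deletes them one level at a time. We study the worst-case cost of deleting $d$ levels. Suppose that a normal logic program has an extended proof of length $s$ with at most $d\ge1$ levels of elementary (two-literal) extension rules. We show that it has an ordinary ASP tableau proof of length $\exp O(\min\{s,2^ds/\log s\})$. Conversely, some tight programs of size $O(s)$ with such extended proofs require length $\exp\Omega(\min\{s,2^{cd}s/\log s\})$, where $c>0$ is an absolute constant. Thus $\Theta(\log\log s)$ levels of elementary rules are necessary and sufficient for the largest possible blow-up, from $s$ to $2^{\Omega(s)}$. The lower bound rests on a gap amplification theorem for the query complexity of unsatisfiable constraint systems. It also yields sets of $O(s)$ bounded-width clauses with Resolution proofs of polylogarithmic width whose tree-like proofs have length $2^{\Omega(s)}$.

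**Keywords:** answer set programming, extension rule, program simplification, proof complexity, gap amplification

## 1 Introduction

Answer set programming (ASP) solvers that search by branching and propagation are modelled by the tableau calculus ASP-T of Gebser and Schaub (2006). The length of a shortest tableau bounds the running time of such a solver from below, whatever its heuristic. Järvisalo and Oikarinen (2008) strengthened the calculus to E-ASP-T by allowing new atoms to be defined. They observed that these definitions are undone by a transformation $\mathsf{red}$, which deletes rules whose head atoms are never used. On their pigeonhole programs, polynomially many rounds of $\mathsf{red}$ turn polynomial proof complexity into exponential complexity.

One round of $\mathsf{red}$ removes one level of definitions. We ask how the damage grows with the number of rounds. If a proof of length $s$ exists before $d$ levels are removed, how long can the shortest proof be afterwards?

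For elementary extension rules, the answer is at most $2^{O(s)}$. The strongest published separations known to us have exponent $s/\log s$. For one level, this exponent comes from the pebbling formulas of Ben-Sasson, Impagliazzo and Wigderson (2004); see also Esteban, Galesi and Messner (2004) on branching over bounded conjunctions. Without a bound on levels, the same exponent comes from parity formulas with Extended Resolution proofs of length $O(n\log n)$ and Resolution complexity $2^{\Omega(n)}$ (Chew and Heule 2020; Chew et al. 2024).

We show that the worst-case exponent is $2^{\Theta(d)}s/\log s$ until it reaches order $s$, which happens after only $\Theta(\log\log s)$ rounds. For tight programs, that many rounds cost Resolution at most a quasipolynomial factor.

The main tool is a transformation of constraint systems that doubles, up to a constant ceiling, the number of queries per constraint needed to locate a violation. It increases size by a constant factor, and a constant number of levels of definitions reverse it. Its outline follows Dinur's (2007) proof of the PCP theorem. The quantity amplified is different, however: the new system must conceal the old variables from an adaptive observer. This requirement is close to the probing model of Ishai, Sahai and Wagner (2003), and our rerouting argument is related to fault-tolerant routing (Bafna and Minzer 2025). Hardness condensation (Razborov 2016) has a similar aim, but it saves variables, whereas proof length requires us to count constraints.

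Section 2 gives preliminaries, and Section 3 introduces extension depth and states the main theorem. Section 4 proves the amplification theorem. Section 5 derives both bounds and compares them with Resolution.

## 2 Preliminaries

Logarithms are to base 2.

### 2.1 Normal Logic Programs and ASP Tableaux

A *normal logic program* $\Pi$ is a finite set of rules $h\leftarrow B$, where $h$ is an atom or $\bot$, and the body $B$ is a set of literals $a$ or ${\sim}a$. We write $B^+$ for the positive atoms of $B$ and $\|\Pi\|$ for the size of $\Pi$. The program is *tight* if its positive dependency graph is acyclic. For a set $U$ of atoms, let
$$\mathsf{eb}(U)=\{B\mid (h\leftarrow B)\in\Pi,\ h\in U,\ B^+\cap U=\emptyset\}.$$

The *objects* of $\Pi$ are its atoms, its bodies and $\bot$. An *entry* is $\mathbf T\phi$ or $\mathbf F\phi$ for an object $\phi$. The entries $\mathbf tl$ and $\mathbf fl$ state that the literal $l$ is true and false, respectively. Following Gebser et al. (2007), we express the deduction rules through *nogoods*:

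- **(N1)** $\{\mathbf FB\}\cup\{\mathbf tl\mid l\in B\}$, and $\{\mathbf TB,\mathbf fl\}$ for $l\in B$, where $B$ is a body;
- **(N2)** $\{\mathbf TB,\mathbf Fh\}$ for a rule $h\leftarrow B$;
- **(N3)** $\{\mathbf Th,\mathbf FB_1,\dots,\mathbf FB_m\}$, where $h\in U$ and $\mathsf{eb}(U)\subseteq\{B_1,\dots,B_m\}$ for some $U$.

Type (N3) covers the support, well-founded and loop rules.

A tableau starts from $\mathbf F\bot$. A *cut* splits a branch into $\mathbf T\phi$ and $\mathbf F\phi$ for an atom or body $\phi$. A *deduction* adds the complement of one member of a nogood whose other members are on the branch. A branch is *closed* if it contains complementary entries. An *ASP-T proof* is a tableau with all branches closed, and its *length* is its number of entries.

### 2.2 SAT as ASP

For a set $\mathcal C$ of clauses, the program $\mathsf{nlp}(\mathcal C)$ contains $a_x\leftarrow{\sim}\hat a_x$ and $\hat a_x\leftarrow{\sim}a_x$ for each variable $x$. For each clause $C$ it contains $\bot\leftarrow{\sim}c_C$, the rules $c_C\leftarrow a_x$ for $x\in C$, and the rules $c_C\leftarrow{\sim}a_x$ for $\bar x\in C$. This program is tight.

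A *decision tree* for $\mathcal C$ queries variables until some clause is falsified. It is standard that minimal decision trees and minimal tree-like Resolution proofs have the same size up to a constant factor.

**Lemma 2.1.** *An ASP-T proof of length $\ell$ for $\mathsf{nlp}(\mathcal C)$ yields a decision tree for $\mathcal C$ with at most $\ell$ inner nodes.*

*Proof.* Read $a_x$ as $x$, $\hat a_x$ as $\bar x$, every $c_C$ as true, $\bot$ as false, and each body as its single literal. Walk down the tableau, querying the variable of each entry and following the true side of each cut. As all branches are closed, the walk meets a first false deduced entry. At that point all members of some nogood are true.

Under our reading, this is possible only for a nogood (N3) with $h=c_C$. If $\bar x\in C$, then $\{{\sim}a_x\}\in\mathsf{eb}(U)$. If $x\in C$, then $\mathsf{eb}(U)$ contains $\{{\sim}\hat a_x\}$ or $\{a_x\}$, according as $a_x\in U$ or not. These bodies are false, so $C$ is falsified. ∎

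The *pebbling clauses* of a directed acyclic graph with a target vertex have variables $x_v,y_v$ for each vertex $v$. They state that $x_v\vee y_v$ holds whenever $x_u\vee y_u$ holds for all predecessors $u$ of $v$, and that both variables of the target are false.

**Theorem 2.2** (Paul, Tarjan and Celoni 1977; Ben-Sasson et al. 2004). *There are graphs with $\Theta(n)$ vertices and in-degree at most two whose pebbling price is $\Omega(n/\log n)$. The pebbling clauses $\mathcal P_n$ of such graphs require decision trees of size $2^{\Omega(n/\log n)}$.*

We may also assume out-degree at most two. Replacing fan-outs by binary trees keeps the size linear and does not lower the pebbling price.

### 2.3 Constraint Systems

A *system* $\Phi$ is a finite family of constraints on variables with finite domains. Each constraint has a scope and a nonempty set of allowed tuples. We write $|\Phi|$ for the number of constraints. A system is *$k$-bounded* if its variables are Boolean, each scope has at most $k$ variables, and each variable lies in at most $k$ scopes.

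A partial assignment is *admissible* if each constraint, taken separately, has an allowed tuple consistent with it. An adversary *survives* $q$ queries if it can answer any $q$ adaptively chosen variable queries admissibly. For unsatisfiable $\Phi$, the *query complexity* $Q(\Phi)$ is the least $q$ that no adversary survives, and the *rate* is $\rho(\Phi)=Q(\Phi)/|\Phi|$. Theorem 2.2 gives $\rho(\mathcal P_n)=\Omega(1/\log n)$.

For Boolean systems, we say that $\Phi'$ *$b$-defines* $\Phi$ if each variable of $\Phi$ can be replaced by a function of at most $b$ variables of $\Phi'$ so that each constraint of $\Phi$ follows from at most $b$ constraints of $\Phi'$. Variables that lie in no scope are set to 0 and discarded.

## 3 Extension Depth and Program Simplification

**Definition 3.1.** An *elementary extension* $E$ of $\Pi$ is a sequence of rules $p\leftarrow l_1,l_2$. Each head is a fresh atom, and $l_1,l_2$ are possibly equal literals over atoms of $\Pi$ and earlier heads. Atoms of $\Pi$ have level 0, and the level of $p$ is one more than the highest level in its body. The *depth* of $E$ is its highest level.

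An E-ASP-T proof for $\Pi$ with extension $E$ is an ASP-T proof for $\Pi\cup E$. Its length counts the entries and the rules of $E$.

The transformation $\mathsf{red}$ deletes all rules whose head is an atom occurring in no body. Suppose that $\mathsf{red}(\Pi)=\Pi$, as holds for every $\mathsf{nlp}(\mathcal C)$. Each round shortens the longest chain of definitions in $E$ by one. Hence $\mathsf{red}^d(\Pi\cup E)=\Pi$ exactly when $E$ has depth at most $d$.

**Example 3.2.** Extend $\mathsf{nlp}(\mathcal P_n)$ by $p_v\leftarrow{\sim}a_{x_v},{\sim}a_{y_v}$ for every vertex $v$. Deduce $\mathbf Tc_C$ for all clauses. Then cut on the atoms $p_v$ in topological order, continuing each time with $\mathbf Fp_v$.

The side $\mathbf Tp_v$ closes *by exhaustion*: cut on the at most six atoms for the variables of $v$ and its predecessors, and deduce the values of the relevant atoms defined from them. Every outcome contradicts $\mathbf Tp_v$, an earlier $\mathbf Fp_u$, or some $\mathbf Tc_C$. The last branch closes in the same way at the target.

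This proof has length $O(n)$. After one round of $\mathsf{red}$, length $2^{\Omega(n/\log n)}$ is required.

Let $W(s,d)$ be the largest ASP-T complexity of a normal logic program that has an E-ASP-T proof of length at most $s$ with an elementary extension of depth at most $d$.

**Theorem 3.3.** *There are constants $c,c'>0$ such that, for all sufficiently large $s$ and all $d\ge1$,*

*(i) $\log W(s,d)\ge c\,\min\{s,\ 2^{cd}s/\log s\}$, as witnessed by tight programs $\Pi$ of size $O(s)$ with $\mathsf{red}(\Pi)=\Pi$; and*

*(ii) $\log W(s,d)\le c'\min\{s,\ 2^{d}s/\log s\}$.*

In particular, $W(s,d)=2^{o(s)}$ if $d\le\log\log s-\omega(1)$, and $W(s,d)=2^{\Theta(s)}$ if $d\ge c^{-1}\log\log s$. The proof is given in Section 5.

## 4 Amplifying Query Complexity

**Theorem 4.1.** *For every sufficiently large $k$ there are integers $K\ge2$ and $b$, and $\varepsilon>0$, with the following property. For every unsatisfiable $k$-bounded system $\Phi$ with $|\Phi|\ge2$, some $k$-bounded system $\Phi'$ $b$-defines $\Phi$ and satisfies*
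$$|\Phi'|=K|\Phi|,\qquad \rho(\Phi')\ge\min\{2\rho(\Phi),\varepsilon\}.$$

Section 4.2 gains an arbitrarily large constant factor at the price of large domains and scopes. Section 4.1 returns to bounded Boolean constraints, with a loss independent of that factor.

### 4.1 Hiding a Constraint

A *gadget* for a Boolean constraint $C(x_1,\dots,x_L)$ is a Boolean system, on $x$ and private variables $y$, whose solutions all satisfy $C$. It has *leakage* $\kappa\ge1$ if queries to $y$ can be answered by a strategy with the following two properties.

- During the first $q$ queries, the strategy requests at most $\kappa q$ values of $x$. It may assume that the replies are consistent with $C$.
- At every moment, *every* solution of $C$ that agrees with the replies extends to a solution of the gadget that agrees with the answers given.

A gadget is *cheap* if it is $O(1)$-bounded, has $O(L)$ constraints and has leakage $O(1)$. All these constants are absolute.

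**Lemma 4.2.** *Replace every constraint of a Boolean system $\Phi$ by a gadget of leakage $\kappa$.*

*(i) If $\Phi$ is unsatisfiable, the result has query complexity at least $Q(\Phi)/\kappa$.*

*(ii) If $\Phi$ is a gadget of leakage $\kappa'$, the result is a gadget of leakage $\kappa\kappa'$.*

*Proof.* Let the new gadgets answer queries to their private variables. Pass their requests, and all other queries, to the strategy for $\Phi$. Then $q$ queries cause at most $\kappa q$ to be passed on. In (i), while $\kappa q<Q(\Phi)$, each constraint has a solution agreeing with the replies, and this solution extends to its gadget. In (ii), a solution of $\Phi$ agreeing with the replies extends to all new gadgets at once, since their private variables are disjoint. ∎

The first gadgets use the expander constructions familiar from Resolution lower bounds (Urquhart 1987).

**Lemma 4.3.** *The constraints $\sum_i x_i\equiv e\pmod 2$ and $\sum_i x_i=1$ have cheap gadgets.*

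*Proof.* Take a multigraph $H$ on $\{1,\dots,L\}$, of degree at most an absolute constant $\Delta_0$, in which every vertex set $S$ has edge boundary $|\partial S|\ge\min\{|S|,L-|S|\}$.

For the parity constraint, put a bit on each edge, and require the bits at vertex $i$ to sum to $x_i+e[i=1]$ modulo 2. For the second constraint, orient the edges and put on each a flow in $\{-1,0,1\}$, coded as a difference of two bits. Require net outflow $x_i-[i=1]$ at vertex $i$. In both cases, summing over all vertices gives the constraint.

The strategy maintains a vertex set $A$, initially empty. It has requested $x_i$ for all $i\in A$, and has fixed the edges meeting $A$ so that the equations at $A$ hold. When an edge is queried, add its ends to $A$. Then, as long as possible, add a nonempty set $S$ disjoint from $A$ with $|S|\le L/2$ and $|\partial(A\cup S)|\le|\partial A|$.

After $q$ queries we have $|\partial A|\le2\Delta_0q$. While $2\Delta_0q<L/8$, every intermediate set therefore has size at most $2\Delta_0q$ or more than $7L/8$. No step adds more than $L/2$ vertices, so $|A|\le2\Delta_0q$. Once $2\Delta_0q\ge L/8$, put all vertices into $A$. In either case at most $16\Delta_0q$ values are requested.

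Let $R$ be the complement of $A$, and let $e(\cdot,\cdot)$ count edges between sets. Initially and after each enlargement,
$$e(S,R\setminus S)\ge e(S,A)+1\quad\text{for all nonempty }S\subseteq R\text{ with }|S|\le|R|/2.\tag{1}$$

Take any solution $x$ agreeing with the replies. Extending it is a flow problem on $H[R]$ whose demands sum to zero. Modulo 2 it is solvable because (1) makes $H[R]$ connected. Over the integers, the total demand of $S$ is at most $e(S,A)+1$ in absolute value, so it is solvable by (1) and the max-flow min-cut theorem.

This proves the extension property. When $A$ is next enlarged, the strategy uses such an extension, for a solution agreeing with the new replies, to fix the new edges. ∎

We will use the analysis of the linearity test of Blum, Luby and Rubinfeld (1993) by Bellare et al. (1996). It states that if a function $\varphi:\mathbb F_2^r\to\mathbb F_2$ violates $\varphi(u)+\varphi(v)=\varphi(u+v)$ on at most a fraction $\delta$ of all pairs, then it differs from some linear function on at most a fraction $\delta$ of all points.

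**Lemma 4.4.** *Let $\Gamma=\mathbb F_2^r$, let $g,g_1,\dots,g_L\in\Gamma$, and let $L\ge|\Gamma|^2$. If the equation $\sum_ix_ig_i=g$ is solvable, it has a cheap gadget.*

*Proof.* Within each class of indices with equal $g_i$, let $u_i$ run cyclically through $\Gamma$. Each element of $\Gamma$ then occurs at most $2(L/|\Gamma|+|\Gamma|)\le4L/|\Gamma|$ times among the $u_i$ and $u_i+g_i$.

For each pair $(u,v)\in\Gamma^2$, introduce $\lceil L/|\Gamma|^2\rceil$ private bits $y_{uvj}$. Write $[u]$ for the unit vector of $u$ in $\mathbb F_2^\Gamma$, and put $r_{uv}=[u]+[v]+[u+v]$. Impose
$$\sum_ix_i\bigl([u_i]+[u_i+g_i]\bigr)+\sum_{u,v,j}y_{uvj}\,r_{uv}=[g].\tag{2}$$
The vectors $r_{uv}$ span the kernel of the linear map $[u]\mapsto u$. Thus $x$ extends to a solution of (2) exactly when $\sum_ix_ig_i=g$.

Equation (2) consists of parity constraints on at most $3L$ variables, each occurring at most three times. By Lemmas 4.2 and 4.3, it suffices to show that (2) has leakage 8.

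Call $(u,v)$ *blocked* if all its bits have been queried. After $q$ queries, the blocked fraction is $\delta\le q/L$. Call $u$ *exposed* if $(u,v)$ is blocked for at least half of all $v$. Request $x_i$ when $u_i$ or $u_i+g_i$ becomes exposed. At most $2\delta|\Gamma|$ elements are exposed, so at most $8q$ values are requested. Once $q\ge L/8$, request everything. Answer each query from a solution of (2) that agrees with all replies and earlier answers.

It remains to check that the extension property is preserved when $\delta<1/8$. Let $z$ be the difference of two solutions $x$ agreeing with the replies. We must show that
$$\omega=\sum_iz_i\bigl([u_i]+[u_i+g_i]\bigr)$$
lies in the span of the unblocked $r_{uv}$, since the difference can then be absorbed by unqueried bits.

Let $\varphi:\Gamma\to\mathbb F_2$, viewed as a functional on $\mathbb F_2^\Gamma$, annihilate that span. It is $\delta$-close to a linear function $\psi$. Let $u$ be unexposed. Since $1/2+2\delta<1$, there is $v$ such that $(u,v)$ is unblocked and $\varphi,\psi$ agree at $v$ and at $u+v$. Hence $\varphi(u)=\psi(u)$. If $z_i\ne0$, both $u_i$ and $u_i+g_i$ are unexposed. Therefore $\varphi(\omega)=\psi(\sum_iz_ig_i)=0$, as required. ∎

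Next we remove linearity, by multiplying shares pairwise as in Ishai et al. (2003).

**Lemma 4.5.** *Let $\Gamma=\mathbb F_2^r$ and $R\subseteq\Gamma$, and let $L$ be sufficiently large in terms of $r$. Every satisfiable constraint $\sum_{i\le L}x_ig_i\in R$ with $g_i\in\Gamma$ has a cheap gadget.*

*Proof.* Put $U=\mathbb F_2^R$. Choose a multiple $J$ of $|U|^2$ with $L\le J\le2L$. Label the positions $j\le J$ by pairs $(u_j,v_j)\in U^2$, using each pair equally often.

For $\alpha,\beta\in\{1,2\}$, introduce a register $z^{\alpha\beta}$ of $J$ private bits, and require exactly one of its bits to be 1. Define the linear expressions
$$u^{\alpha\beta}=\sum_jz_j^{\alpha\beta}u_j,\qquad v^{\alpha\beta}=\sum_jz_j^{\alpha\beta}v_j,\qquad p=u^{11}+u^{21},\qquad X=\sum_{\alpha,\beta,j}z_j^{\alpha\beta}\,u_j\otimes v_j.$$
Require that $X$ vanish off the diagonal, and that
$$u^{\alpha1}=u^{\alpha2},\quad v^{1\beta}=v^{2\beta},\quad p=v^{11}+v^{12},\quad \sum_{g\in R}p_g=1,\quad \sum_ix_ig_i=\sum_{g\in R}p_g\,g.$$
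In a solution we have $X=p\otimes p$. So $p$ is a unit vector, and $\sum_ix_ig_i\in R$.

The strategy answers 0 to the first $J-1$ queries. Given any solution $x$, let $p$ be the corresponding unit vector. Choose $u^{11}$ and $v^{11}$ independently and uniformly. This determines a label for each register, and we place its 1 at a random position with that label. Each of the four positions is uniformly distributed. Hence the probability of hitting a queried bit is at most $(J-1)/J$, and a suitable extension exists. At the $J$th query, request all of $x$ and fix a solution. The leakage is 1.

The linear requirements form one equation in $L+4J$ variables, over a space whose size is bounded in terms of $r$. Apply Lemma 4.4 to it, Lemma 4.3 to the four registers, and then Lemma 4.2. ∎

### 4.2 Spreading Constraints over an Expander

Let $\Phi$ be as in Theorem 4.1, let $V$ be its set of constraints, and put $n=|V|$. Join constraints that share a variable, make this graph regular with loops, and superimpose a constant-degree expander, as in Dinur (2007). We obtain a $\Delta$-regular multigraph whose symmetric transition matrix $P$ has norm at most $\lambda<1$ on vectors with sum zero. Both $\Delta$ and $\lambda$ depend only on $k$.

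For an integer $t\ge4/(1-\lambda)$, put
$$M=\frac1t\sum_{i=0}^{t-1}P^i,\qquad N(v)=\{h\mid M(v,h)>0\},\qquad Z=t^2\Delta^{2t}.$$
Walks of random length are used similarly by Radhakrishnan and Sudan (2007). Note that
$$M(v,h)\le\frac1n+\frac1{(1-\lambda)t}\le\frac34.$$

We define a system $\Phi^{(t)}$. Its constraints, called *sites*, are again indexed by $V$. Its variables are *wires*, with $ZM^2(h,h')$ wires directed from $h$ to $h'$. Each site meets between $Z$ and $2Z$ wires.

There is a *commodity* $(v)$ with region $N(v)$ for every $v\in V$. There is also a commodity $(x,u,v)$ with region $N(u)\cup N(v)$ whenever distinct constraints $u,v$ share the variable $x$. The value of a wire lists one flow modulo $t\Delta^t+1$ for each commodity whose region contains both its ends. This modulus exceeds every $|N(v)|$.

The constraint at site $h$ says that one can place at $h$, for each $v$ with $h\in N(v)$, at most one *$v$-token*, which is an allowed tuple of $v$. The placement must satisfy the following equations for all commodities whose region contains $h$.

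- The net outflow of $(v)$ is the number of $v$-tokens at $h$, minus $[h=v]$.
- The net outflow of $(x,u,v)$ is the value of $x$ in the $u$-token at $h$, minus its value in the $v$-token at $h$. A missing token contributes 0.

The old system can be recovered locally. Fix one placement for every allowed tuple of every site. If all sites in $N(v)$ are satisfied, summing the equations for $(v)$ shows that there is exactly one $v$-token. If all sites in $N(u)\cup N(v)$ are satisfied, summing the equations for $(x,u,v)$ shows that the two tokens agree on $x$.

Define $x$ as its value in the token of one fixed constraint containing it, and as 0 if there is not exactly one such token. Then each old variable is a function of boundedly many wires, and each old constraint follows from boundedly many sites. The bounds depend only on $k$ and $t$.

**Lemma 4.6.** *There is $\gamma>0$, depending only on $k$, such that $Q(\Phi^{(t)})\ge\gamma Z\min\{n,tQ(\Phi)\}$.*

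*Proof.* Put $\theta=1/(5\Delta)$ and $\eta=\theta/5$. Call $(h,h')$ *blocked* if there are wires from $h$ to $h'$ and all of them have been queried. Call $v$ *bad* if
$$\sum_{(h,h')\text{ blocked}}M(v,h)M(v,h')>\eta,$$
and *good* otherwise. Call $h\in N(v)$ *safe for $v$* if
$$\sum_{h':\,(h,h')\text{ blocked}}M(v,h')\le\theta.$$
By Markov's inequality, the safe sites of a good $v$ have $M(v,\cdot)$-measure at least $4/5$. Thus there are at least two of them.

*Few constraints become bad.* Suppose that $q\le\eta^2nZ/2$ wires have been queried and that $\beta n$ constraints are bad. Choose $v\in V$ and $i,j\in\{0,\dots,t-1\}$ independently and uniformly. Take independent walks of lengths $i$ and $j$ from $v$, and join them into a walk $\omega_0,\dots,\omega_\ell$ with $\ell=i+j$ and $\omega_i=v$.

Given $\ell$, the walk $\omega$ is stationary and independent of $i$. Moreover, $i$ is uniform on an interval of some size $m_\ell$, and $\Pr[\ell]=m_\ell/t^2$. Two positions $i,i'$ of a stationary walk are both bad with probability at most $\beta^2+\beta\lambda^{|i-i'|}$. So $f(\omega)=\Pr[v\text{ is bad}\mid\omega]$ satisfies
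$$\mathbb E f^2\le\beta^2+\sum_{\ell=0}^{2t-2}\frac{m_\ell}{t^2}\cdot\frac{2\beta}{(1-\lambda)m_\ell}\le\beta^2+\frac{4\beta}{(1-\lambda)t}.$$

Let $Y$ indicate that $(\omega_0,\omega_\ell)$ is blocked. This pair equals $(h,h')$ with probability $M^2(h,h')/n$, so $\mathbb EY\le q/(nZ)\le\eta^2/2$. The definition of badness gives $\eta\beta\le\mathbb E[Yf]$. By Cauchy–Schwarz, $\eta^2\beta^2\le\mathbb EY\cdot\mathbb Ef^2$, and therefore
$$\beta n\le\frac{8q}{\eta^2(1-\lambda)tZ}.\tag{3}$$

*Safe sites are connected.* Let $u,v$ be equal or adjacent, let $h$ be safe for $u$, and let $g$ be safe for $v$. If $u\ne v$, a walk from $u$ moves first to $v$ with probability at least $1/\Delta$. In either case,
$$\sum_{h'}\min\{M(u,h'),M(v,h')\}\ge\frac{t-1}{t\Delta}>2\theta.$$
Hence some $h'\in N(u)\cap N(v)$ has neither $(h,h')$ nor $(g,h')$ blocked. Both pairs have wires; for instance, $M^2(h,h')\ge M(u,h)M(u,h')>0$. Thus any amount of flow can be sent from $h$ to $g$ along unqueried wires inside $N(u)\cup N(v)$.

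*The adversary.* We consult an optimal adversary for $\Phi$, asking it exactly the variables of the bad constraints. We maintain:

- a total assignment $a$ for $\Phi$ that agrees with its replies;
- a site $\pi(v)\in N(v)$ for each $v$, which is safe for $v$ if $v$ is good;
- wire values that agree with our answers and satisfy all flow equations when the restriction of $a$ to $v$, allowed or not, is placed at $\pi(v)$.

Initially $a=0$, $\pi(v)=v$, and all flows are zero.

Before answering a query, determine which constraints it will make bad, and ask their remaining variables. Such a variable $x$ occurs only in constraints that are still good. If $a(x)$ changes, we can therefore rebalance each commodity $(x,u,v)$ between $\pi(u)$ and $\pi(v)$. Next, for every $v$ that will stay good, move its token to a site that will stay safe, rebalancing its commodities inside $N(v)$. Finally, answer with the current value of the wire.

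Suppose that fewer than $Q(\Phi)$ variables have been asked, and consider a site $h$. All tokens of good constraints can be moved away from $h$ without changing a queried wire. The remaining tokens belong to bad constraints, whose variables have all been answered admissibly, so these tokens are allowed tuples. Thus the constraint at $h$ has an allowed tuple consistent with our answers.

At most $k\beta n$ variables are asked. By (3), the lemma holds with $\gamma=\eta^2(1-\lambda)/(8k)$. ∎

### 4.3 Returning to Boolean Variables

*Proof of Theorem 4.1.* Code the values of each wire of $\Phi^{(t)}$ by a surjection from a space $\Gamma_0=\mathbb F_2^r$, where $r$ depends only on $k$ and $t$. Let $m$ be a large even multiple of $|\Gamma_0|$. Replace each wire by a block of $m$ bits, labelled by the elements of $\Gamma_0$ equally often. The block represents the sum of the labels of its 1-bits.

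The labels of more than $m/2$ bits always span $\Gamma_0$. An adversary can thus answer 0 to the first $m/2-1$ queries in a block while keeping every wire value possible. At the next query it asks for the wire and fixes the block. The query complexity is now at least $(m/2)Q(\Phi^{(t)})$.

Each site has become a constraint of the form in Lemma 4.5, with $mZ\le L\le2mZ$, over a product of at most $2Z$ copies of $\Gamma_0$. Choose $m$ large enough for that lemma, and replace each site by its gadget. Let $\kappa$ be an absolute integer bounding both the leakage and the number of constraints divided by $L$. Pad with trivial constraints on fresh variables to obtain a system $\Phi'$ with exactly $Kn$ constraints, where $K=2\kappa mZ$.

Every block belongs to at most two sites, so $\Phi'$ is $k$-bounded once $k$ exceeds an absolute constant. Lemmas 4.2 and 4.6 give
$$\rho(\Phi')\ge\frac{\gamma}{4\kappa^2}\min\{1,t\rho(\Phi)\}.$$
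The factor $\varepsilon=\gamma/(4\kappa^2)$ does not depend on $t$, so we may choose $t\ge2/\varepsilon$ at the outset. Now $t$, $Z$ and $m$ depend only on $k$. The local recovery in Section 4.2 shows that $\Phi'$ $b$-defines $\Phi$ for a constant $b$. ∎

## 5 Proof Complexity

We now return to programs. We will

- iterate Theorem 4.1 to obtain the lower bound,
- eliminate shallow extensions to obtain the upper bound, and
- compare the result with Resolution.

### 5.1 Programs That Lose the Most under Simplification

*Proof of Theorem 3.3 (i).* Fix $k$ so that Theorem 4.1 applies and every $\mathcal P_n$ is $k$-bounded. Starting from $\Phi_0=\mathcal P_n$, apply the theorem $r$ times. The resulting systems satisfy $|\Phi_i|=\Theta(K^in)$ and
$$Q(\Phi_r)=\Omega\bigl(K^rn\min\{1,2^r/\log n\}\bigr).\tag{4}$$
Replace each variable $x$ of $\Phi_r$ by $x'\oplus x''$, and write the constraints as clauses. This gives a set $\mathcal C$ of $O(K^rn)$ bounded-width clauses that $O(1)$-defines $\Phi_r$. Put $\Phi_{r+1}=\mathcal C$ and $\Pi=\mathsf{nlp}(\mathcal C)$.

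Every decision tree for $\mathcal C$ has at least $2^{Q(\Phi_r)}$ leaves, by the following standard argument (Urquhart 2011). At the first query to a pair $x',x''$, ask the adversary for $x$ and enter the smaller subtree. At the second, answer so that the sum is correct. No clause is falsified before $Q(\Phi_r)$ pairs have been touched, and each touched pair at least halves the number of leaves. By Lemma 2.1, ASP-T proofs for $\Pi$ have length at least $2^{Q(\Phi_r)}-1$.

We next construct the extension. Elementary rules express conjunction and negation, so a function of boundedly many atoms can be defined by boundedly many rules. For $i=r,\dots,0$, define an atom $a_x$ for each variable $x$ of $\Phi_i$ from the atoms for the variables of $\Phi_{i+1}$. Also define an atom $c_C$ expressing each constraint $C$ of $\Phi_i$. Finally, add the rules of Example 3.2 for $\Phi_0$. The extension has $O(\sum_i|\Phi_i|)=O(K^rn)$ rules, and depth at most $b_1(r+1)$ for a constant $b_1$.

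On the main branch, first deduce $\mathbf Tc_C$ for all $C\in\mathcal C$. Then, for $i=r,\dots,0$, cut on $c_C$ for each $C\in\Phi_i$ and continue with $\mathbf Tc_C$. The constraint $C$ follows from boundedly many constraints of $\Phi_{i+1}$, whose atoms are already true on the branch. Hence the side $\mathbf Fc_C$ closes by exhaustion with $O(1)$ entries. Finish as in Example 3.2. The total length is at most $b_2K^rn$ for a constant $b_2$.

If $d\ge b_1$, choose
$$r=\min\{\lfloor d/b_1\rfloor-1,\ \lceil\log\log s\rceil\},\qquad n=\lfloor s/(b_2K^r)\rfloor.$$
Since $K^r$ is polylogarithmic in $s$, we have $K^rn=\Theta(s)$ and $\log n=\Theta(\log s)$. The extended proof has length at most $s$ and depth at most $d$, and (4) becomes $\Omega(\min\{s,2^{d/b_1}s/\log s\})$. If $1\le d<b_1$, Example 3.2 gives the same bound. ∎

### 5.2 Eliminating a Shallow Extension

Let $\Pi$ be any normal logic program, let $E$ be an elementary extension of depth at most $d$, and put $w=2^d$. Objects of $\Pi$ and their entries are *old*. The other objects and entries of $\Pi\cup E$ are *new*.

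The *support* of an old object is the object itself. The support of a new object is the set of at most $w$ old atoms reached by unfolding its definition. A consistent set of old entries that assigns the whole support gives the object a value, by evaluation of the rules in $E$. The entries for that object are then *true* or *false*. Otherwise they are undecided.

**Lemma 5.1.** *Every nogood $\nu$ of $\Pi\cup E$ has a subset $\nu'$, with at most three new entries, such that every consistent set of old entries making all of $\nu'$ true contains a nogood of $\Pi$.*

*Proof.* For (N1) and (N2), take $\nu'=\nu$. Suppose that this is not already a nogood of $\Pi$. If its body is new, it has at most three entries, which cannot all be true. Otherwise it is $\{\mathbf TB,\mathbf Fp\}$ with $B$ old and $p$ new. If both entries are true, the set contains $\{\mathbf TB,\mathbf fl\}$ for some $l\in B$.

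For (N3), let $\nu_0$ consist of the old entries $\mathbf FB_j$. For every old atom $a\in U$, the set $\{\mathbf Ta\}\cup\nu_0$ is a nogood of $\Pi$, witnessed by the old atoms of $U$.

Start at $h$. While the current atom is new and its body is not in $\mathsf{eb}(U)$, move to a positive atom of that body lying in $U$. If $\mathbf Th$ is true, all atoms visited are true. If the walk ends at an old atom, take $\nu'=\{\mathbf Th\}\cup\nu_0$. Otherwise it ends at a new atom with body $B_j$, and we take $\nu'=\{\mathbf Th,\mathbf FB_j\}$. In this case $\mathbf Th$ makes all literals of $B_j$ true. So $\mathbf FB_j$ can be true only if $B_j$ is old, and then a nogood (N1) of $\Pi$ is present. ∎

The next proof adapts the divide-and-conquer method of Paterson and Valiant (1976), which is also the pattern behind the simulation of Resolution by tree-like Resolution in Ben-Sasson et al. (2004).

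*Proof of Theorem 3.3 (ii).* Let $\mathcal T$ be the tableau of an extended proof of length at most $s$. If an entry $e$ is deduced from $\nu$, its *premises* are occurrences above $e$ of the members of $\nu'$ other than the complement of $e$. End each branch with an extra deduced node that is always false and has two complementary entries as premises.

We build a tableau for $\Pi$ by cuts on unassigned old objects. Truth refers to its current branch. By Lemma 5.1, that branch closes in one deduction whenever a deduced node of $\mathcal T$ is false and all its premises are true. To *test* a node is to cut on its support, which creates at most $2^w$ branches.

A *fragment* is a connected set $S$ of nodes of $\mathcal T$ such that:

- every inner node of $S$ has all its children in $S$;
- the top of $S$ and all old entries above it are true;
- all leaves of $S$ are false.

An *exit* of $S$ is a node outside $S$ that is a premise of a non-top node of $S$. A *link* is a pair $(e,e')$ of nodes of $S$ such that $e'$ is a new premise of $e$ and is not currently true. To *solve* $S$ is to extend the current branch until each resulting branch is closed or falsifies an exit.

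Truncating a fragment at a false node gives a fragment with no additional exits. The whole of $\mathcal T$ is a fragment with no exits and at most $5s$ links, so solving it gives a proof for $\Pi$.

Let $2^{\beta(m)}$ be the largest number of branches needed to solve a fragment with at most $m$ links, and put $\alpha=3w+\log(2s)$. We claim that $\beta(m)\le\alpha$ for $m<1$, and that for $m\ge1$ and $0\le\delta\le1/4$,
$$\beta(m)\le\alpha+\max\{w\delta m+\beta(m/2),\ \beta(m/2)+\beta(m/2-\delta m)\}.\tag{5}$$

*No links.* Walk down from the top, testing only old entries. At each cut, choose a child that is not false. Stop at the first false node, which must be deduced. Its old premises and its premises inside $S$ are true. Test its at most three other premises. Either an exit is false or the branch closes. Each of the at most $2s$ nodes is the stopping point of at most one branch, so at most $2^\alpha$ branches result.

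*At least one link.* Charge each link to its premise. Let $z$ be a lowest node whose subtree receives more than half the charge. Test the old entries from the top down to $z$, stopping if one is false. If none is, test $z$ and its children. This creates at most $2^\alpha$ branches.

If an entry on this path is false, or $z$ is true and its only child is false, truncate there. At most $m/2$ links remain, and we solve the truncated fragment.

Otherwise $z$ is true and has a true child. The part $S'$ of $S$ rooted at that child is a fragment with at most $m/2$ links. Let $X$ be the set of links from $S'$ to $S\setminus S'$. They are among the at most $m/2$ links charged outside the subtree of $z$.

- If $|X|\le\delta m$, test the premises of the links in $X$. If one is false, truncate there and solve the result. Otherwise solve $S'$. All its exits inside $S$ are now true, so this also solves $S$.
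- If $|X|>\delta m$, solve $S'$ first. On a branch that falsifies an exit of $S'$ inside $S$, truncate $S$ at that exit and solve the result. Truncation removes the subtree of $z$ and all of $X$, leaving at most $m/2-\delta m$ links.

This proves (5).

*The recurrence.* Put $\phi_j(m)=m/(\log m)^j$. We show that, for an absolute constant $A\ge12$ and all $m\ge2^{14}$,
$$\beta(m)\le A\bigl(w\phi_1(m)+\alpha\phi_2(m)\bigr)-\alpha.$$
For $m\le2^{16}$, taking $\delta=0$ gives $\beta(m)=O(\alpha)$, which suffices. For larger $m$, take $\delta=4/\log m$. For $j=1,2$ we have $\phi_j(m/2)\le\frac23\phi_j(m)$, which handles the first term of (5). The second is handled by
$$\phi_j(m/2)+\phi_j(m/2-\delta m)\le\frac{(1-\delta)m}{(\log m-2)^j}\le\phi_j(m).$$

It follows that $\beta(5s)=O(ws/\log s)$. Furthermore, we cut only on old objects that occur in entries of $\mathcal T$ or in bodies of $E$. There are at most $2s$ of these, so there are also at most $2^{2s}$ branches. The length of the new tableau is linear in its number of branches. ∎

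### 5.3 Relationship with Resolution

The *clausal completion* $\mathsf{comp}(\Pi)$ has one variable for each atom and body. Its clauses forbid the nogoods (N1) and (N2), with $\bot$ false, and require each true atom to have a true body. The *width* of a Resolution proof is the size of its largest clause.

**Theorem 5.2.**

*(i) Let $\Pi$ be tight and have an E-ASP-T proof of length $s\ge2$ with an elementary extension of depth at most $d$. Then $\mathsf{comp}(\Pi)$ has a Resolution proof of length $\|\Pi\|\,s^{O(2^d)}$.*

*(ii) There are unsatisfiable sets of $O(s)$ bounded-width clauses that have Resolution proofs of width $(\log s)^{O(1)}$, but whose tree-like Resolution proofs all have length $2^{\Omega(s)}$.*

*Proof.* (i): Turn each deduction into a cut whose additional side ends immediately. The resulting tree has at most $s$ leaves, and each branch contains a nogood or a complementary pair. Represent an entry by the at most $2^w$ clauses over its support that exclude its falsifying assignments.

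As $\Pi$ is tight, unit propagation on $\mathsf{comp}(\Pi)$ refutes every nogood of $\Pi$. For (N3), it falsifies the atoms of $U$ in dependency order. By Lemma 5.1 and a case split on at most three supports, the completion and the clauses of any one branch have a refutation of length at most $R=O(2^{3w}\|\Pi\|)$.

We show by induction that length $R\ell^{w+1}$ suffices to refute the completion together with the clauses on the path to a node with $\ell$ leaves below it. Suppose that the two sides of its cut have $\ell_1\le\ell_2$ leaves. Restrict the refutation for the first side by each support assignment satisfying its cut entry. Restoring the restricted literals derives the clauses of the opposite entry, or subclauses of them. Then use the second refutation once. The total length is at most
$$R\bigl(2^w\ell_1^{w+1}+\ell_2^{w+1}\bigr)\le R\ell^{w+1}.$$

(ii): Take $\mathcal C$ from Section 5.1 with $r=\lceil\log\log s\rceil$. The lower bound was proved there. After the definitions are unfolded, every constraint of every $\Phi_i$, and every statement $x_v\vee y_v$, is a function of $2^{O(r)}$ variables of $\mathcal C$. Each of them is a clause of $\mathcal C$ or follows from boundedly many earlier ones, and so does the final contradiction. Represent each by clauses over its own variables. By implicational completeness, Resolution performs every step in width $2^{O(r)}=(\log s)^{O(1)}$. ∎

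## 6 Conclusions

For elementary extensions, we have determined the exponent of the worst-case cost of $d$ rounds of $\mathsf{red}$, up to constant factors in that exponent and in $d$. It starts at $s/\log s$, grows geometrically, and reaches order $s$ after $\Theta(\log\log s)$ rounds. On tight programs, Resolution remains within a quasipolynomial factor throughout this range.

The constants in Theorem 4.1 are very large, so the lower bound is purely asymptotic. The exact rate of geometric growth, which lies between $2^c$ and $2$ per round, remains open. So does the corresponding question for the general extension rule, where one level may contain long bodies and many rules with the same head.
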